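# Sharp pointwise adaptation for evolutionary wavelet spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the spectrum of a locally stationary Haar wavelet process at one time point. A quadratic form in the first differences isolates a single scale exactly, however the other scales behave. It leads to a nonasymptotic oracle inequality that needs only $q>2$ moments and no short memory. The rate is optimal in the scale, the sample size, the length of the interval of homogeneity and the moment order. With more than four moments, a fully data-driven estimator has an explicit asymptotic constant, and we show that this constant is the best possible for Gaussian processes.

## 1. Introduction

A stationary time series has one spectrum, whereas the second order structure of many observed series changes, sometimes abruptly. The locally stationary wavelet (LSW) processes of Nason, von Sachs and Kroisandt (2000) describe such changes by a spectrum $S_j(z)$, indexed by a scale $j<0$ and a rescaled time $z$. The usual estimator smooths a wavelet periodogram that has been corrected for leakage between scales. To estimate $S_j(z_0)$ one must decide how far from $z_0$ the smoothing may extend.

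Van Bellegem and von Sachs (2008), hereafter VBvS, make this decision by the method of Lepski (1990). Suppose that $S_j$ is homogeneous around $z_0$ and that all tested intervals have length at least $\delta$. Their Theorem 2 gives, for $T$ observations and $T$ large,
$$\|\tilde S_j(z_0)-S_j(z_0)\|_p\le K\delta^{-1}T^{-1/2}\big(2^{j/2}\delta^{-1}+\log T\big),\tag{1.1}$$
where $\|\cdot\|_p$ is the $L^p$ norm. They assume Haar wavelets, Gaussian increments, short memory, a variance bounded away from zero and bounded variation at every scale.

To our knowledge, (1.1) is still the best pointwise bound for this problem. Fryzlewicz and Nason (2006) prove mean-square consistency of a Haar–Fisz estimator for piecewise constant spectra. McGonigle, Killick and Nunes (2022) difference the series to remove a trend and then correct the periodogram by a matrix inverse. Dahlhaus and Richter (2019) apply Lepski's method to smooth local moments of general locally stationary processes, assuming moments of all orders and geometrically decaying dependence.

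This article determines the adaptive rate and its constant. Consider a window of $n$ observations on which the spectrum stays within $b_n$ of $S_j(z_0)$, and put $\lambda_n=\log(eT/n)$. If the increments have $q\in(2,4]$ moments, one estimator has, simultaneously for all $n$, an $L^p$ risk of at most
$$b_n+C\Big\{\Big(\frac{2^j\lambda_n}{n}\Big)^{1/2}+2^j\Big(\frac{\lambda_n}{n}\Big)^{1-2/q}\Big\}\tag{1.2}$$
(Theorem 1). Neither term in braces can be reduced (Theorem 2). Nothing is assumed about the time variation of the other scales. For Gaussian processes, the exact asymptotic price of not knowing a short interval of homogeneity is
$$\big(pV_j\lambda_n/n\big)^{1/2},\tag{1.3}$$
where $V_j$ is the inverse Fisher information for $S_j(z_0)$ when all other scales are unknown (Theorems 3 and 4). Like VBvS, we work with Haar wavelets.

Section 2 presents the model. Section 3 introduces the main new tool, a periodogram with no leakage at all. The adaptive estimators are studied in Section 4, and the proofs are in the appendices.

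Several ingredients are classical. Our selection rule is a variant of the intersection of confidence intervals of Goldenshluger and Nemirovski (1997). Window-dependent logarithmic thresholds and exact adaptive constants were developed in white noise by Lepski, Mammen and Spokoiny (1997) and Lepski and Spokoiny (1997). The lower bounds follow the two-point reasoning of Lepski (1990) and Brown and Low (1996). For the median of means and heavy-tailed two-point constructions, see Devroye, Lerasle, Lugosi and Oliveira (2016). Dependence is handled by the inequality of Finner (1992), in the spirit of the read-$k$ bounds of Gavinsky, Lovett, Saks and Srinivasan (2015).

## 2. Locally stationary wavelet processes

### 2.1. The nondecimated Haar system

For $\ell\le-1$ let $L_\ell=2^{-\ell}$. The wavelet $\psi_{\ell k}(t)$ equals $L_\ell^{-1/2}$ if $0\le k-t<L_\ell/2$, equals $-L_\ell^{-1/2}$ if $L_\ell/2\le k-t<L_\ell$, and vanishes otherwise. Write
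$$\Psi_\ell(\tau)=\sum_k\psi_{\ell k}(0)\psi_{\ell k}(\tau),\qquad f_\ell(\omega)=\sum_\tau\Psi_\ell(\tau)e^{i\tau\omega}.$$
Lemma A.1(c) of VBvS states that $\sum_\ell2^\ell\Psi_\ell=\delta_0$. Equivalently,
$$\sum_\ell2^\ell\sum_k\langle x,\psi_{\ell k}\rangle^2=\|x\|^2,\qquad x\in\ell^2(\mathbb Z).\tag{2.1}$$

The differenced wavelet $d_{\ell k}(t)=\psi_{\ell k}(t)-\psi_{\ell k}(t+1)$ has only three nonzero values. They are $L_\ell^{-1/2}(1,-2,1)$, taken at $t=k-L_\ell,\ k-L_\ell/2,\ k$. In particular,
$$|1-e^{i\omega}|^2f_\ell(\omega)=L_\ell^{-1}\{6-8\cos(L_\ell\omega/2)+2\cos(L_\ell\omega)\}.\tag{2.2}$$

### 2.2. The process and the assumptions

We observe $X_0,\dots,X_{T-1}$, where
$$X_t=\sum_{\ell\le-1}\sum_{k\in\mathbb Z}w_{\ell k}\psi_{\ell k}(t)\xi_{\ell k}$$
converges in mean square. The amplitudes $w_{\ell k}$ are deterministic and may depend on $T$. In the model of VBvS they vanish for $k\notin\{0,\dots,T-1\}$, and otherwise $w_{\ell k}^2=S_\ell(k/T)+O(T^{-1})$.

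Fix a scale $j$ and a point $z_0\in(0,1)$. Write $L=L_j$ and $\theta=S_j(z_0)$. Fix nested intervals of integers
$$\{[z_0T]\}=\mathcal R_1\subset\mathcal R_2\subset\dots\subset\mathcal R_T=\{0,\dots,T-1\},\qquad|\mathcal R_n|=n.$$
They may be centered, or one-sided as long as the sample permits. The target $\theta\ge0$ enters our upper bounds through
$$b_n=\max_{k\in\mathcal R_n}|w_{jk}^2-\theta|.$$

**Assumption 1.** The $\xi_{\ell k}$ are independent, with mean zero and variance one. For some $q>2$ and $\kappa\ge2$, they satisfy $\|\xi_{\ell k}\|_q^2\le\kappa$.

**Assumption 2.** With $\bar w_\ell^2=\sup_kw_{\ell k}^2$,
$$\bar w_\ell^2\le2^\ell M\quad(j\le\ell\le-1),\qquad\sum_{\ell<j}2^\ell\bar w_\ell^2\le4^jM,\qquad\theta\le2^jM.$$

**Remark 1.** If $\theta$ and all $w_{\ell k}^2$ are at most $M_0$, Assumption 2 holds with $M=2^{-j}M_0$. It therefore covers every process in Definition 1 of VBvS, including those with long memory.

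Under their short-memory condition (3.6), $M$ can be taken independent of $j$. Indeed, $S_\ell(z)f_\ell\le\|c_X\|_{1,\infty}$ and $f_\ell(2\pi/L_\ell)\ge4L_\ell/\pi^2$. Together with their (2.2) and (2.4), this gives $\bar w_\ell^2\le C2^\ell$ for all $\ell$.

## 3. A leakage-free estimator of the wavelet spectrum

### 3.1. The differenced periodogram

Call an odd sequence $\beta:\mathbb Z\to\mathbb R$ an *admissible weight of range* $r\ge L$ if $\beta(\tau)=0$ for $\tau\ge r$ and if, for $i=0,1,\dots$,
$$\beta(2^i)=2^i/L\quad\text{if }2^i<L,\qquad\beta(2^i)=0\quad\text{if }2^i\ge L.$$
The values at the other positive lags are free. With $D_t=X_t-X_{t+1}$, define
$$P_u=-\sum_{s<u\le t}\beta(t-s)D_sD_t.$$
For $j=-1$ the simplest choice is $P_u=-D_{u-1}D_u/2$.

**Proposition 1.** *For every admissible weight and all amplitudes,*
$$\mathrm E P_u=\frac1L\sum_{k=u}^{u+L-1}w_{jk}^2.$$

There is no remainder term, and no other scale appears. This is why we need no regularity at the other scales.

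### 3.2. The preliminary estimator and its deviations

A *block* $\mathcal B$ is an interval of $B>2r$ observation times. Let $\mathcal B^\circ$ be obtained by removing $r$ points at each end. Put $N=B-2r$ and
$$Y(\mathcal B)=N^{-1}\sum_{u\in\mathcal B^\circ}P_u.$$
This statistic uses only the observations in $\mathcal B$. By Proposition 1,
$$|\mathrm EY(\mathcal B)-\theta|\le b_n\qquad\text{if }\mathcal B\subset\mathcal R_n.\tag{3.1}$$

Fix once and for all an odd $C^2$ function $\Phi$ with $\Phi(x)=x$ on $[0,1/2]$ and $\Phi=0$ on $[1,\infty)$. The weight $\beta(\tau)=\Phi(\tau/L)$ is admissible, with range $L$. Put $\gamma=1-2/q$.

**Proposition 2.** *Let Assumptions 1 and 2 hold with $2<q\le4$, and use the weight $\Phi(\tau/L)$. Let $Q$ be a median of the values of $Y$ on $K$ disjoint blocks in $\mathcal R_n$, each of length $B\ge4L$. There is a numerical constant $C_0$ such that, with*
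$$\rho(B)=C_0M\{(LB)^{-1/2}+\kappa L^{-1}B^{-\gamma}\},$$
*we have*
$$\Pr\{|Q-\theta|>b_n+x\rho(B)\}\le e^{-K}x^{-K/6}\qquad\text{for all }x\ge1.$$

The blocks are dependent, however far apart they lie. The bound holds because each $\xi_{\ell k}$ enters only three of the differences $D_t$.

### 3.3. The smallest variance

For a bounded nonnegative sequence $s=(s_\ell)$, let $f=\sum_\ell s_\ell f_\ell$ and
$$G_\beta(\omega)=-|1-e^{i\omega}|^2\sum_{\tau\ge1}\tau\beta(\tau)\cos(\tau\omega).$$
Define
$$V(\beta)=\frac1\pi\int_{-\pi}^\pi G_\beta^2f^2,\qquad V_j=\inf_{\beta\text{ admissible}}V(\beta).$$
These quantities are finite by (2.2). We shall see that $V(\beta)$ is the long-run variance of $P_u$ for the stationary Gaussian process with spectrum $s$.

For a finitely supported sequence $\alpha=(\alpha_\ell)$, the Fisher information per observation in the direction $\alpha$ is
$$\mathcal I(\alpha)=\frac1{4\pi}\int_{-\pi}^\pi\Big(\sum_\ell\alpha_\ell f_\ell\Big)^2f^{-2}.$$

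**Proposition 3.** *If $f$ is bounded away from zero and infinity, then $0<V_j=\sup_{\alpha\ne0}\alpha_j^2/\mathcal I(\alpha)$.*

Thus the free values of $\beta$ are enough to reach the information bound.

## 4. Pointwise adaptive estimation

### 4.1. The estimation procedure

Fix $p\ge1$. For $i\ge0$ put
$$n_i=\lceil2^{-i}T\rceil,\qquad K_i=\lceil12p\rceil(i+1),\qquad B_i=\lfloor n_i/K_i\rfloor,$$
and retain the indices with $B_i\ge4L$. Let $Q_i$ be the median of Proposition 2, computed from $K_i$ blocks of length $B_i$ in $\mathcal R_{n_i}$. Let
$$I_i=[Q_i-\rho(B_i),\,Q_i+\rho(B_i)].$$
Starting from $0$, project successively onto $I_0,I_1,\dots$, and finally onto $[0,2^jM]$. Call the result $\hat S$.

### 4.2. The oracle inequality and its optimality

Recall that $\lambda_n=\log(eT/n)$, and put
$$\varphi_n=M\Big\{\Big(\frac{2^j\lambda_n}n\Big)^{1/2}+\kappa2^j\Big(\frac{\lambda_n}n\Big)^\gamma\Big\}.$$

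**Theorem 1.** *Let Assumptions 1 and 2 hold with $2<q\le4$. There is a numerical constant $C$ such that, for all $T$, $j$ and $p\ge1$,*
$$\|\hat S-\theta\|_p\le\min_{1\le n\le T}\{b_n+C\sqrt p\,\varphi_n\}.$$

**Remark 2** (Comparison with VBvS). Take $q=4$, and suppose that their interval of homogeneity contains a window $\mathcal R_n$ with $h=n/T\ge\delta$. This plays the role of their Assumption 7. Our stochastic term is of order
$$\{2^j\log(e/h)/(hT)\}^{1/2}.$$
Their homogeneity condition (4.4) and their Proposition 2 give $b_n=O(\delta^{-1}T^{-1/2}\log T)$. So Theorem 1 implies the bound (1.1) for $\hat S$.

If the spectrum is constant on the window, the factor $\log T$ disappears and $\delta^{-2}$ is replaced by $\{\log(e/h)/h\}^{1/2}$. No minimal length is needed. For example, if $S_j$ is Hölder of order $a\le1$ at $z_0$, the risk is $O\{(\log T/T)^{a/(2a+1)}\}$.

Let $\mathcal P_n$ be the class of models that satisfy Assumptions 1 and 2, with given $(q,\kappa,M)$, and have $b_n=0$. The next result says that an estimator with the right rate under global homogeneity cannot improve on $\varphi_n$.

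**Theorem 2.** *Let $2<q\le4$ and $K_0\ge1$. There is $c=c(K_0,q,\kappa)>0$ with the following property. If an estimator $S^*$ satisfies $\sup_{\mathcal P_T}\mathrm E|S^*-\theta|\le K_0\varphi_T$, then*
$$\sup_{\mathcal P_n}\mathrm E|S^*-\theta|\ge c\varphi_n\qquad\text{whenever }L\lambda_n\le n\le T.$$

For $n<L\lambda_n$, the rate $\varphi_n$ exceeds the trivial bound $2^jM$.

**Remark 3.** The first term of $\varphi_n$ dominates when $L\ge\kappa^2(n/\lambda_n)^{1-2\gamma}$. At such coarse scales the Gaussian rate persists even if the increments have no fourth moment.

### 4.3. Estimated variances and the exact constant

The estimator $\hat S$ uses $M$, $\kappa$ and $q$. We now construct one that uses only $j$, $p$ and the windows. Here $j$ is fixed and $T$ is large.

List all admissible weights with rational values as $\beta_1,\beta_2,\dots$. By inserting repetitions, arrange that $\beta_\nu$ has range $\nu L$ and that $|\beta_\nu|\le\nu$. Put
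$$B=\lceil\log T\rceil,\qquad n_*=e^{\sqrt{\log T}},$$
and redefine $n_i$ and $K_i$ by
$$n_i=\lceil Te^{-\sqrt i}\rceil,\qquad K_i=\lfloor n_i/B\rfloor.$$
We use the pairs $(i,\nu)$ with $i\ge0$, $n_i\ge n_*/3$ and $1\le\nu\le\min(i+1,\log\log T)$.

For each pair, compute $Y$ with weight $\beta_\nu$ on $K_i$ disjoint blocks of length $B$ in $\mathcal R_{n_i}$. Clip these values to $[-U_i,U_i]$, where $U_i=K_i^{1/2}B^{-4}$. Let $\bar Z$ be the mean of the clipped values and $\hat v$ their empirical variance, with divisor $K_i$. Let $I_{i,\nu}$ be the interval with center $\bar Z$ and radius
$$\hat\rho=\{2t_i(\hat v+2B^{-5/4})/K_i\}^{1/2}+\epsilon_i,$$
where
$$t_i=\tfrac p2\sqrt i+i^{1/4},\qquad\epsilon_i=K_i^{-1/2}B^{-2}.$$
Starting from $0$, project onto the $I_{i,\nu}$ in lexicographic order, and finally onto $[0,T]$. Call the result $\tilde S$.

**Theorem 3.** *Let Assumption 1 hold with some $q>4$, and let $\theta$ and all $w_{\ell k}^2$ be at most $M_0$. Suppose that $q$, $\kappa$ and $M_0$ do not depend on $T$.*

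*(a) Uniformly in $n_*\le n\le T$,*
$$\|\tilde S-\theta\|_p\le(1+o(1))b_n+O\big((\lambda_n/n)^{1/2}\big).$$

*(b) Suppose in addition that $\mathrm E\xi_{jk}^4=3+\kappa_4$ for all $k$ and $T$. Suppose also that, for each $\ell$, $w_{\ell,k_T}^2\to s_\ell$ whenever $k_T/T\to z_0$. If $n\ge n_*$ and $n/T\to0$, then*
$$\|\tilde S-\theta\|_p\le(1+o(1))b_n+\Big\{\big(p(V_j+\kappa_4s_j^2)+o(1)\big)\frac{\lambda_n}n\Big\}^{1/2}.$$

For a process of VBvS, the condition on the amplitudes in (b) holds when each $S_\ell$ is continuous at $z_0$.

**Theorem 4.** *Suppose that all $s_\ell>0$ and that $f$ is bounded away from zero and infinity. Let $n/T\to0$ and $n/\lambda_n\to\infty$. For every $\eta\in(0,1)$ there is a finitely supported $\alpha$ with the following property.*

*Let $S^*$ be any estimator whose $L^p$ risk is at most $T^{-1/2}(T/n)^{o(1)}$ under the stationary Gaussian model $w_{\ell k}^2=s_\ell$. Then, under the Gaussian model*
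$$w_{\ell k}^2=s_\ell+\alpha_\ell(\lambda_n/n)^{1/2}\mathbb I_{\mathcal R_n}(k),\qquad\theta=s_j+\alpha_j(\lambda_n/n)^{1/2},\tag{4.1}$$
*we have*
$$\liminf_{T\to\infty}\,(n/\lambda_n)^{1/2}\|S^*-\theta\|_p\ge(1-\eta)(pV_j)^{1/2}.$$

By Theorem 3(a) with $n=T$, the estimator $\tilde S$ meets the constraint in Theorem 4. For $n\ge n_*$, the models (4.1) satisfy Theorem 3(b) with $b_n=0$ and $\kappa_4=0$. Hence (1.3) is exact, and $\tilde S$ attains it without knowing $f$ or $n$.

We claim optimality of the constant only in the Gaussian case. The tuning sequences were chosen for the proofs and have not been calibrated for small samples.

## Appendix A: Duality for the autocorrelation wavelet system

Let $\mathcal H$ be the space of real even square-integrable functions on $[-\pi,\pi]$, with $\langle g,g'\rangle=(2\pi)^{-1}\int gg'$. By (2.2),
$$\langle G_\beta,f_\ell\rangle=2\beta(L_\ell/2)-\beta(L_\ell)=\delta_{j\ell}.\tag{A.1}$$
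The functions $G_\beta$ form an affine space. Its direction $\mathcal N$ is spanned by the functions $|1-e^{i\omega}|^2\cos(\tau\omega)$, where $\tau\ge3$ is not a power of two.

**Lemma A.1.** *The space $\mathcal N^\perp$ is the closed span of the $f_\ell$.*

*Proof.* A function lies in $\mathcal N^\perp$ exactly when its Fourier coefficients $c(\tau)$ are affine on every interval $[2^i,2^{i+1}]$. By (2.2), each $\Psi_\ell$ has this property.

Let $c\in\ell^2$ be an even sequence with this property. Define the even sequence $c_m$ to equal $c$ on $[0,2^{m-1}]$, to be affine on $[2^{m-1},2^m]$, and to vanish from $2^m$ on. Since $c$ is affine on $[2^{m-1},2^m]$,
$$2^mc(2^{m-1})^2\le C\sum_{\tau\ge2^{m-1}}c(\tau)^2.$$
Hence $c_m\to c$ in $\ell^2$.

The even sequences with the above property that vanish from $2^m$ on form a space of dimension $m+1$. This space contains $\delta_0,\Psi_{-1},\dots,\Psi_{-m}$. These sequences are linearly independent, because their supports extend strictly further at each step. So they span the space, which contains $c_m$. Finally, $\delta_0=\sum_\ell2^\ell\Psi_\ell$ in $\ell^2$, since $\|\Psi_\ell\|^2\le2L_\ell$. ∎

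*Proof of Proposition 3.* Write $f_\alpha=\sum_\ell\alpha_\ell f_\ell$. Then $V(\beta)=2\|G_\beta f\|^2$ and $\mathcal I(\alpha)=\|f_\alpha/f\|^2/2$. By (A.1) and the Cauchy–Schwarz inequality, $\alpha_j^2\le V(\beta)\mathcal I(\alpha)$. In particular $V_j>0$.

The norm $g\mapsto\|gf\|$ is equivalent to that of $\mathcal H$. It therefore has a minimizer $G$ on the closure of the affine space. This minimizer satisfies (A.1), $\|Gf\|^2=V_j/2$ and $Gf^2\perp\mathcal N$. By Lemma A.1 there are finite sums $f_\alpha$ converging to $Gf^2$. Along them,
$$\alpha_j=\langle G,f_\alpha\rangle\to V_j/2,\qquad\mathcal I(\alpha)\to V_j/4.$$
Hence $\alpha_j^2/\mathcal I(\alpha)\to V_j$. ∎

## Appendix B: Proofs

We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm spec}$ for the Frobenius and spectral norms. We use three published inequalities.

- *Finner (1992).* Let $W_1,\dots,W_K\ge0$ be functions of independent random variables, each of which enters at most three of the $W_m$. Then $\mathrm E\prod_mW_m\le\prod_m(\mathrm EW_m^3)^{1/3}$. Countably many variables are allowed, as one may group them according to the $W_m$ they enter.
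- *Von Bahr and Esseen (1965).* For independent centered $W_k$ and $1\le a\le2$, $\mathrm E|\sum W_k|^a\le2\sum\mathrm E|W_k|^a$.
- *Marcinkiewicz–Zygmund.* For independent centered $W_k$ and $q\ge2$, $\|\sum W_k\|_q^2\le C_q\sum\|W_k\|_q^2$.

### B.1. Proof of Proposition 1

Let $P_u(x)$ be the quadratic form defining $P_u$, evaluated at a sequence $x$ in place of $D$. The support of $d_{\ell k}$ contains three pairs of points.

The two adjacent pairs have lag $L_\ell/2$ and product $-2/L_\ell$. The outer pair has lag $L_\ell$ and product $1/L_\ell$. If $k-L_\ell<u\le k$, the outer pair and exactly one adjacent pair satisfy $s<u\le t$. Otherwise no pair does. Hence
$$P_u(d_{\ell k})=\frac{2\beta(L_\ell/2)-\beta(L_\ell)}{L_\ell}\,\mathbb I_{(k-L_\ell,k]}(u)=\frac{\delta_{j\ell}}L\,\mathbb I_{(k-L,k]}(u).\tag{B.1}$$
Since $D=\sum w_{\ell k}d_{\ell k}\xi_{\ell k}$, we have $\mathrm EP_u=\sum w_{\ell k}^2P_u(d_{\ell k})$. The result follows. ∎

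### B.2. Preliminary results

Fix a block $\mathcal B$ and let $F(t)=\#\{u\in\mathcal B^\circ:u\le t\}$. Then $Y=D^\top AD$, where
$$A_{st}=-\beta(t-s)\{F(t)-F(s)\}/(2N).$$
This matrix is symmetric. It vanishes unless $s$ and $t$ lie in $\mathcal B$ and are not endpoints of $\mathcal B$.

Let $\Gamma$ be the covariance matrix of $D$. For indices $\iota=(\ell,k)$, put $H_{\iota\iota'}=w_\iota w_{\iota'}d_\iota^\top Ad_{\iota'}$. Then $\sum H_{\iota\iota'}^2=\operatorname{tr}(A\Gamma A\Gamma)$. By (B.1), the diagonal of $H$ is carried by scale $j$, and
$$Y-\mathrm EY=\sum_kh_kw_{jk}^2(\xi_{jk}^2-1)+\sum_{\iota\ne\iota'}H_{\iota\iota'}\xi_\iota\xi_{\iota'},\tag{B.2}$$
where
$$h_k=\frac{|\mathcal B^\circ\cap(k-L,k]|}{LN}.$$
The weights $h_k$ sum to one, are at most $1/N$, and vanish outside $\mathcal B$. The last sum in (B.2) has variance $2\sum_{\iota\neq\iota'}H_{\iota\iota'}^2$.

To justify (B.2) with infinitely many scales, truncate the scales and pass to the limit. The left side converges in $L^1$ and the last sum in $L^2$.

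Each $\xi_\iota$ enters only three differences $D_t$. Finner's inequality therefore applies to any functions of the statistics $Y$ on disjoint blocks.

We also record an elementary property of projections.

**Lemma B.1.** *Let $x$ be obtained by successive projections onto compact intervals $J_1,\dots,J_R$. For every $m$,*
$$|x-\theta|\le\max\Big\{\sup_{y\in J_m}|y-\theta|,\ \max_{m'>m}\operatorname{dist}(\theta,J_{m'})\Big\}.$$

*Proof.* After step $m$ the current point lies in $J_m$. Projecting a point $y$ onto an interval $J$ gives a point within $\max\{|y-\theta|,\operatorname{dist}(\theta,J)\}$ of $\theta$. ∎

### B.3. Proof of Proposition 2

*The covariance.* Let $(\nabla x)_t=x_t-x_{t-1}$. For finitely supported $x$,
$$x^\top\Gamma x=\sum w_{\ell k}^2\langle x,d_{\ell k}\rangle^2.$$
For $\ell\ge j$, use $\langle x,d_{\ell k}\rangle=\langle\nabla x,\psi_{\ell k}\rangle$ and (2.1). For $\ell<j$, use
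$$\sum_k\langle x,d_{\ell k}\rangle^2\le16\cdot2^\ell\|x\|^2.\tag{B.3}$$
Assumption 2 then gives $\Gamma\le M(\nabla^\top\nabla+16L^{-2}\,\mathrm{Id})$. The trace $\operatorname{tr}(A\Gamma A\Gamma)$ is increasing in $\Gamma\ge0$, so
$$\operatorname{tr}(A\Gamma A\Gamma)\le M^2\{\|\nabla A\nabla^\top\|_F^2+32L^{-2}\|\nabla A\|_F^2+256L^{-4}\|A\|_F^2\}.$$

*The matrix.* Put $\tau=t-s$, $\Delta=F(t)-F(s)$ and $\chi=\mathbb I_{\mathcal B^\circ}$. The $(s,t)$ entries of $A$, $\nabla A$ and $\nabla A\nabla^\top$, multiplied by $-2N$, are respectively
$$\beta(\tau)\Delta,\qquad\{\beta(\tau)-\beta(\tau+1)\}\Delta-\beta(\tau+1)\chi_s,$$
and
$$\{2\beta(\tau)-\beta(\tau+1)-\beta(\tau-1)\}\Delta+\{\beta(\tau)-\beta(\tau+1)\}\chi_s+\{\beta(\tau-1)-\beta(\tau)\}\chi_t.$$
They vanish unless $s,t\in\mathcal B$ and $|\tau|\le L$, which leaves at most $3BL$ entries. Since $|\Delta|\le|\tau|$ and $\Phi$ is $C^2$, they are bounded by $CL$, $C$ and $C/L$. As $N\ge B/2$,
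$$\operatorname{tr}(A\Gamma A\Gamma)\le CM^2/(LB).$$

*One block.* By the von Bahr–Esseen inequality, the first sum in (B.2) has $L^{q/2}$ norm at most
$$4\kappa ML^{-1}\Big(\sum_kh_k^{q/2}\Big)^{2/q}\le4\kappa ML^{-1}N^{-\gamma}.$$
Together with the variance bound for the second sum, this gives $\mathrm E|Y-\mathrm EY|\le(2e)^{-6}\rho(B)$ for a suitable $C_0$.

*The median.* Call a block bad if $|Y-\mathrm EY|>x\rho(B)$. By Markov's inequality, each block is bad with probability at most $y=(2e)^{-6}/x$. By (3.1), the event in the proposition forces at least $K/2$ blocks to be bad. Finner's inequality shows that a given set of at least $K/2$ blocks is entirely bad with probability at most $y^{K/6}$. A union bound over these sets gives $2^Ky^{K/6}=e^{-K}x^{-K/6}$. ∎

### B.4. Proof of Theorem 1

Fix $n$ and let $i=\lceil\log_2(T/n)\rceil$. Then $n/2\le n_i\le n$ and $K_i\le26p\lambda_n$.

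If $B_i<4L$, then $n\le208pL\lambda_n$. In this case $|\hat S-\theta|\le M/L\le C\sqrt p\,\varphi_n$.

Suppose now that $B_i\ge4L$. Then $B_i\ge n/(104p\lambda_n)$, and therefore $\rho(B_i)\le C\sqrt p\,\varphi_n$. For retained indices $m\ge i$, set
$$E_m=\big(|Q_m-\theta|-b_n-\rho(B_m)\big)_+.$$
Lemma B.1 gives
$$|\hat S-\theta|\le b_n+2\rho(B_i)+\sum_{m\ge i}E_m.$$
The blocks used for $Q_m$ lie in $\mathcal R_n$, and $K_m\ge12p$. By Proposition 2,
$$\mathrm EE_m^p\le\rho(B_m)^pe^{-K_m}\int_1^\infty px^{p-1}x^{-2p}\,dx=\rho(B_m)^pe^{-K_m}.$$
Moreover, $\rho(B_m)\le\rho(B_i)(B_i/B_m)^{1/2}$ and $B_i/B_m\le2^{m+1}(m+1)$. Hence
$$\sum_{m\ge i}\|E_m\|_p\le\rho(B_i)\sum_{m\ge0}\{2^{m+1}(m+1)\}^{1/2}e^{-12(m+1)}\le\rho(B_i).$$
Thus $\|\hat S-\theta\|_p\le b_n+3\rho(B_i)$. ∎

### B.5. Proof of Theorem 2

Write $\lambda=\lambda_n$ and $a=\gamma/4\le1/8$. We construct two pairs of models $\Pr_0\in\mathcal P_T$ and $\Pr_1\in\mathcal P_n$, with targets $\theta_0$ and $\theta_1$. For both pairs, every event $\mathcal G$ will satisfy
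$$\Pr\nolimits_1(\mathcal G)^2\le e^{2a\lambda}\Pr\nolimits_0(\mathcal G).\tag{B.4}$$

*A Gaussian pair.* Under $\Pr_0$ let $w_{\ell k}^2=2^\ell M/2$. By (2.1), $X$ is white noise of variance $M/2$. Under $\Pr_1$, increase $w_{jk}^2$, for $k\in\mathcal R_n$, by
$$\varepsilon=aM\{\lambda/(Ln)\}^{1/2}\le aM/L.$$
The covariance matrix of the sample increases by $\varepsilon E$, where $E$ is the restriction of $\sum_{k\in\mathcal R_n}\psi_{jk}\psi_{jk}^\top$ to the observation times. By (2.1), $0\le E\le L\,\mathrm{Id}$. Also $\operatorname{tr}E\le n$.

The eigenvalues $\mu_m$ of $2\varepsilon E/M$ therefore lie in $[0,1/4]$ and satisfy $\sum\mu_m^2\le4a^2\lambda$. The second moment of the likelihood ratio under $\Pr_0$ is
$$\prod_m(1-\mu_m^2)^{-1/2}\le e^{4a^2\lambda}.$$
The Cauchy–Schwarz inequality gives (B.4).

*A heavy-tailed pair.* Only scale $j$ is active. Let $\pi_0=a\lambda/n\le1/16$, and write $w_{jk}\xi_{jk}=\{M/(2L)\}^{1/2}\zeta_k$ with independent symmetric $\zeta_k$.

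Under $\Pr_0$, let $|\zeta_k|=\pi_0^{-1/q}$ with probability $\pi_0$, and $|\zeta_k|=1$ otherwise. Under $\Pr_1$, change the law only for $k\in\mathcal R_n$, where $|\zeta_k|=1$. In both models $1\le\mathrm E\zeta_k^2\le2$ and $\mathrm E|\zeta_k|^q\le2$, so Assumptions 1 and 2 hold.

The likelihood ratio of the sequence $(\zeta_k)$ is at most $(1-\pi_0)^{-n}\le e^{2a\lambda}$, which gives (B.4). The targets differ by
$$\frac M{2L}(\pi_0^\gamma-\pi_0)\ge\frac M{4L}\pi_0^\gamma.$$

*Conclusion.* For one of the two pairs, $\varepsilon:=|\theta_1-\theta_0|\ge c_1\varphi_n$, with $c_1=c_1(q,\kappa)>0$. If $\mathrm E_1|S^*-\theta_1|\ge\varepsilon/4$, we are done. Otherwise the event $\{|S^*-\theta_0|>\varepsilon/2\}$ has $\Pr_1$-probability at least $1/2$. By (B.4) and the hypothesis on $S^*$,
$$\tfrac18c_1\varphi_ne^{-\gamma\lambda/2}\le\mathrm E_0|S^*-\theta_0|\le K_0\varphi_T\le K_0e^{\gamma(1-\lambda)}\varphi_n.$$
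This forces $e^{-\gamma\lambda/2}\ge c_1/(8K_0e^\gamma)$. The left-hand side is then at least $c_1^2\varphi_n/(64K_0e^\gamma)$. Since $\Pr_0\in\mathcal P_n$, the proof is complete. ∎

### B.6. Proof of Theorem 3

Constants may depend on $j,p,q,\kappa$ and $M_0$. All estimates are uniform over the pairs $(i,\nu)$ and hold for $T$ large. There are at most $CB^3$ pairs. For each of them $\nu^C=B^{o(1)}$, while $K_i$ exceeds any fixed power of $B$.

Fix a pair, and drop the index $i$ from $K_i$, $U_i$ and $\epsilon_i$. Let $Y_m$ and $Z_m$ be the unclipped and clipped statistics on the block $\mathcal B_m$.

*Step 1: moments.* By (B.3), $\|\Gamma\|_{\rm spec}\le16M_0$. Bounding row sums gives $\|A\|_{\rm spec}\le C\nu^3/B$. The terms of (B.2) are orthogonal, so
$$\operatorname{Var}Z_m\le\operatorname{Var}Y_m\le C\nu^6/B,\qquad\mathrm EZ_m^2\le\mathrm EY_m^2\le C.\tag{B.5}$$
The Marcinkiewicz–Zygmund inequality gives $\|D_t\|_q\le C$, and hence $\|Y_m\|_{q/2}\le C\nu^3$. As $q>4$,
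$$|\mathrm EZ_m-\mathrm EY_m|\le\mathrm E|Y_m|^{q/2}\,U^{1-q/2}\le\epsilon.$$
Consequently,
$$|\mathrm EZ_m-\theta|\le b_{n_i}+\epsilon.\tag{B.6}$$

*Step 2: approximation by independent blocks.* Call $(\ell,k)$ *internal* to $\mathcal B_m$ if $[k-L_\ell,k]\cap\mathbb Z\subset\mathcal B_m$. Let $\mathcal F_m$ be generated by the internal $\xi_\iota$. These $\sigma$-fields are independent.

Conditioning (B.2) on $\mathcal F_m$ keeps exactly the terms all of whose indices are internal. Hence
$$\mathrm E(Y_m-\mathrm E[Y_m|\mathcal F_m])^2\le C\sum_{\iota\text{ not internal}}\ \sum_{\iota'}H_{\iota\iota'}^2\le C\|A\|_{\rm spec}^2\|\Gamma\|_{\rm spec}\sum_{\iota\text{ not internal}}w_\iota^2\|d_\iota\mathbb I_{\mathcal B_m}\|^2.$$
At scale $\ell$, the last sum has at most $\min(2L_\ell,3B)$ nonzero terms, each at most $6M_0/L_\ell$. So this sum is $O(\log B)$.

Put
$$Z_m'=\mathrm E[Z_m|\mathcal F_m]-\mathrm EZ_m,\qquad Z_m''=Z_m-\mathrm E[Z_m|\mathcal F_m].$$
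Conditional expectation is the best $\mathcal F_m$-measurable approximation in $L^2$, and clipping is a contraction. Therefore
$$\mathrm E(Z_m'')^2\le\mathrm E(Y_m-\mathrm E[Y_m|\mathcal F_m])^2\le B^{-2+o(1)}.$$
The $Z_m'$ are independent. Each $\xi_\iota$ enters at most three of the $Z_m''$. All these variables are centered and bounded by $2U$.

*Step 3: concentration of the mean.* For a centered variable $W$ with $|W|\le\eta\le1$,
$$\log\mathrm Ee^W\le(1+\eta)\mathrm EW^2/2.\tag{B.7}$$
Put $v=K^{-1}\sum_m\operatorname{Var}Z_m$ and $\sigma^2=v+B^{-5/4}$, and let $|y|\le B^2K^{-1/2}$.

Apply Hölder's inequality with exponents $1+B^{-1/2}$ and $1+B^{1/2}$ to separate $\sum Z_m'$ from $\sum Z_m''$. Use independence for the first sum and Finner's inequality for the second. Then apply (B.7) with $\eta=12B^{-3/2}$. This gives
$$\log\mathrm Ee^{yK(\bar Z-\mathrm E\bar Z)}\le\frac{y^2K}2(1+\eta)\big\{(1+B^{-1/2})v+3(1+B^{1/2})B^{-2+o(1)}\big\}\le\frac{y^2K\sigma^2}2.$$
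The last step uses $v\le B^{-1+o(1)}$, from (B.5). For $0\le x\le B$, the values $y=\pm x/(\sigma\sqrt K)$ are allowed, because $\sigma\ge B^{-5/8}$. Thus
$$\Pr\{|\bar Z-\mathrm E\bar Z|>x\sigma K^{-1/2}\}\le2e^{-x^2/2},\qquad0\le x\le B.\tag{B.8}$$

*Step 4: the empirical variance.* The variables $W_m=Z_m^2-\mathrm EZ_m^2$ satisfy $|W_m|\le U^2$ and $\mathrm EW_m^2\le CU^2$. Take $y=\pm B^{-3}U^{-2}$, and recall that $K/U^2=B^8$. Finner's inequality and (B.7) give $\mathrm E\exp(y\sum W_m)\le e^{CB^2}$. Hence
$$\Pr\Big\{\Big|K^{-1}\sum_mW_m\Big|>B^{-2}\Big\}\le2e^{-B^3+CB^2}.$$

Let $\Omega$ be the event that, for every pair,
$$\Big|K^{-1}\sum_m W_m\Big|\le B^{-2}\qquad\text{and}\qquad|\bar Z-\mathrm E\bar Z|\le B\sigma K^{-1/2}.$$
Then $\Pr(\Omega^c)\le CB^3e^{-B^2/2}$, which is smaller than any power of $1/T$.

On $\Omega$ we have $|\bar Z^2-(\mathrm E\bar Z)^2|\le B^{-2}$. So $\hat v$ lies within $2B^{-2}$ of $v+K^{-1}\sum_m(\mathrm EZ_m-\mathrm E\bar Z)^2$. By (B.6),
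$$v-2B^{-2}\le\hat v\le v+(b_{n_i}+\epsilon)^2+2B^{-2}.$$
Since $t_i/K\to0$ uniformly, it follows that on $\Omega$
$$\sigma(2t_i/K)^{1/2}+\epsilon\ \le\ \hat\rho\ \le\ \{2t_i(v+3B^{-5/4})/K\}^{1/2}+o(1)b_{n_i}+2\epsilon.\tag{B.9}$$

*Step 5: the risk.* Define
$$E_{i,\nu}=\big(|\bar Z-\mathrm E\bar Z|-\sigma(2t_i/K)^{1/2}\big)_+\mathbb I_\Omega.$$
By (B.6) and (B.9), $\operatorname{dist}(\theta,I_{i,\nu})\le b_{n_i}+E_{i,\nu}$ on $\Omega$. By (B.8) and the definition of $\Omega$,
$$\Pr\{E_{i,\nu}>x\sigma K^{-1/2}\}\le2e^{-t_i}e^{-x^2/2}\qquad\text{for all }x>0.$$
Since $\sigma^2/K\le C\nu^6/n_i$,
$$\|E_{i,\nu}\|_p\le C\nu^3n_i^{-1/2}e^{-t_i/p}\le C\nu^3T^{-1/2}\exp(-i^{1/4}/p).$$
Summing over $\nu\le i+1$ and over $i$ gives $O(T^{-1/2})$. In the same way, $\|(\bar Z-\mathrm E\bar Z)\mathbb I_\Omega\|_p\le C\nu^3n_i^{-1/2}$.

On $\Omega^c$ the loss is at most $T$, so this event contributes $o(T^{-1/2})$. Apply Lemma B.1 at the interval $I_{i,\nu}$, and use (B.6) and (B.9). For every pair we obtain
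$$\|\tilde S-\theta\|_p\le(1+o(1))b_{n_i}+\{2t_i(v+3B^{-5/4})/K_i\}^{1/2}+C\nu^3n_i^{-1/2}.\tag{B.10}$$

Given $n\ge n_*$, take $i=\lceil\log^2(T/n)\rceil$. Then $n/e\le n_i\le n$ and $t_i\le C\lambda_n$. The choice $\nu=1$ and (B.5) prove part (a).

*Step 6: the constant.* Under the conditions of (b), we have $i\to\infty$, $K_iB/n\to1$ and $2t_i/\lambda_n\to p$. Every fixed $\nu$ is eventually in use. By (B.2),
$$\operatorname{Var}Y_m=2\operatorname{tr}(A\Gamma A\Gamma)+\kappa_4\sum_kh_k^2w_{jk}^4.$$
The limits below are uniform over blocks in $\mathcal R_n$. First, $B\sum_kh_k^2w_{jk}^4\to s_j^2$, because all but $O(1)$ of the nonzero $h_k$ equal $1/N$.

Next, let $\Gamma_0$ be the Toeplitz matrix with the continuous symbol $|1-e^{i\omega}|^2f$. By (B.3) and dominated convergence over the scales, the restriction of $\Gamma-\Gamma_0$ to the block tends to zero in spectral norm. Hence $\Gamma$ may be replaced by $\Gamma_0$ in $B\operatorname{tr}(A\Gamma A\Gamma)$, at a cost of $o(1)$.

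On the block, $NA$ differs from the banded Toeplitz matrix with entries $-(t-s)\beta_\nu(t-s)/2$ in only $O(1)$ entries, all bounded. For $B\times B$ Toeplitz matrices with continuous symbols, $B^{-1}$ times the trace of a product converges to the mean of the product of the symbols (Grenander and Szegő, 1958). Therefore
$$B\operatorname{Var}Y_m\to V(\beta_\nu)+\kappa_4s_j^2.$$

Insert this limit into (B.10), using $\operatorname{Var}Z_m\le\operatorname{Var}Y_m$. The factor in front of $b_{n_i}$ does not depend on $\nu$, and $\inf_\nu V(\beta_\nu)=V_j$. This proves part (b). ∎

### B.7. Proof of Theorem 4

By Proposition 3 and rescaling, choose $\alpha$ such that
$$\mathcal I(\alpha)<p,\qquad\alpha_j>(1-\eta/2)(pV_j)^{1/2}.$$
Write $\lambda=\lambda_n$ and $\varepsilon=(\lambda/n)^{1/2}$. Then $\lambda\to\infty$ and $\varepsilon\to0$, so the right side of (4.1) is positive for large $T$. Let $\Pr_0$ be the stationary model and $\Pr_1$ the model (4.1).

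Let $\Sigma$ be the convolution operator on $\ell^2(\mathbb Z)$ with symbol $f$, and let
$$E=\sum_\ell\alpha_\ell\sum_{k\in\mathcal R_n}\psi_{\ell k}\psi_{\ell k}^\top.$$
Let $J$ extend a vector indexed by the observation times by zeros. The two covariance matrices are $\Sigma_T=J^\top\Sigma J$ and $\Sigma_T+\varepsilon J^\top EJ$.

Let $\mu_m$ be the eigenvalues of $\varepsilon\Sigma_T^{-1/2}J^\top EJ\Sigma_T^{-1/2}$. The map $\Sigma^{1/2}J\Sigma_T^{-1/2}$ is an isometry, so this matrix is a compression of $\varepsilon\Sigma^{-1/2}E\Sigma^{-1/2}$. By (2.1), $\max_m|\mu_m|=O(\varepsilon)$. Moreover,
$$\sum_m\mu_m^2\le\varepsilon^2\sum_{\ell,\ell'}\alpha_\ell\alpha_{\ell'}\sum_{k,k'\in\mathcal R_n}\langle\psi_{\ell k},\Sigma^{-1}\psi_{\ell'k'}\rangle^2.$$
The inner products depend on $k,k'$ only through $k-k'$. By Parseval's identity, their squares, summed over this difference, equal $(2\pi)^{-1}\int f_\ell f_{\ell'}f^{-2}$. Hence
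$$\sum_m\mu_m^2\le(2\mathcal I(\alpha)+o(1))\lambda.$$

Under $\Pr_1$, the log-likelihood ratio $\Lambda=\log(d\Pr_1/d\Pr_0)$ is distributed as
$$\tfrac12\sum_m\{\mu_m\zeta_m^2-\log(1+\mu_m)\},$$
with independent standard normal $\zeta_m$. Its mean is at most $(\mathcal I(\alpha)/2+o(1))\lambda$ and its variance is $O(\lambda)$. Fix $x$ with $\mathcal I(\alpha)/2<x<p/2$. By Chebyshev's inequality, $\Pr_1(\Lambda>x\lambda)\to0$.

Let $\mathcal G=\{|S^*-s_j|\ge\eta\alpha_j\varepsilon/2\}$. The hypothesis on $S^*$ and Markov's inequality give $\Pr_0(\mathcal G)\le e^{-(p/2-o(1))\lambda}$. Therefore
$$\Pr\nolimits_1(\mathcal G)\le\Pr\nolimits_1(\Lambda>x\lambda)+e^{x\lambda}\Pr\nolimits_0(\mathcal G)\to0.$$
Outside $\mathcal G$, the loss under $\Pr_1$ is at least
$$(1-\eta/2)\alpha_j\varepsilon\ge(1-\eta)(pV_j)^{1/2}\varepsilon.$$
This proves the theorem. ∎

## References

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

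Dahlhaus, R. and Richter, S. (2019). Adaptation for nonparametric estimators of locally stationary processes. arXiv:1902.10381.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44** 2695–2725.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* **20** 1893–1901.

Fryzlewicz, P. and Nason, G. P. (2006). Haar–Fisz estimation of evolutionary wavelet spectra. *J. Roy. Statist. Soc. Ser. B* **68** 611–634.

Gavinsky, D., Lovett, S., Saks, M. and Srinivasan, S. (2015). A tail bound for read-$k$ families of functions. *Random Structures Algorithms* **47** 99–108.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6** 135–170.

Grenander, U. and Szegő, G. (1958). *Toeplitz Forms and Their Applications.* Univ. California Press, Berkeley.

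Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

Lepski, O. V., Mammen, E. and Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25** 929–947.

Lepski, O. V. and Spokoiny, V. G. (1997). Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.* **25** 2512–2546.

McGonigle, E. T., Killick, R. and Nunes, M. A. (2022). Modelling time-varying first and second-order structure of time series via wavelets and differencing. *Electron. J. Stat.* **16**. arXiv:2108.07550.

Nason, G. P., von Sachs, R. and Kroisandt, G. (2000). Wavelet processes and adaptive estimation of the evolutionary wavelet spectrum. *J. Roy. Statist. Soc. Ser. B* **62** 271–292.

Van Bellegem, S. and von Sachs, R. (2008). Locally adaptive estimation of evolutionary wavelet spectra. *Ann. Statist.* **36** 1879–1924.

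von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36** 299–303.
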